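# Optimal Inner and Outer Sample Complexities for Stochastic Compositional Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Wang, Luo and Shi showed that $O(\kappa^4\epsilon^{-4})$ samples suffice to find an $\epsilon$-stationary point of a nonconvex-strongly-concave compositional minimax problem with condition number $\kappa$. We determine the optimal complexity in their setting, separately for the two levels. The inner function requires $\Theta(\epsilon^{-4}+\kappa^2\epsilon^{-2})$ samples, and the outer function requires $\Theta(\kappa\epsilon^{-4}+\kappa^2\epsilon^{-2})$. One algorithm attains both bounds. It loses no logarithmic factor, evaluates each sample at a single point, and does not require smooth sample functions. We also obtain the optimal complexities when the noise has only a finite moment of order $\alpha\in(1,2]$. The lower bounds hold for all randomized algorithms.

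## 1 Introduction

Many learning problems combine a worst-case objective with a loss that depends nonlinearly on an expectation. Distributionally robust policy evaluation is one example. Such problems have the form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(g(x),y),\qquad g(x)=\mathbb E\,g(x;\xi),\quad f(u,y)=\mathbb E f(u,y;\zeta). \tag{1}$$

Here $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $\mathcal Y$ is compact and convex. The objective is strongly concave in $y$ and may be nonconvex in $x$.

The SCGDA method of [Gao *et al.*, 2021] solves (1) with $O(\kappa^4\epsilon^{-4})$ samples from each level. It assumes smooth mean functions and bounded second moments. To our knowledge, this is still the best bound under those assumptions, since the faster rates obtained later need smooth sample functions.

Without composition, the complexity is now known to be $\widetilde\Theta(\kappa\epsilon^{-4}+\kappa^2\epsilon^{-2})$ [Wu *et al.*, 2026]. That result needs unbiased gradients, which (1) does not provide. An error in the estimate of $g(x)$ biases the dual gradient, and the maximization can amplify this bias by a factor $\kappa$.

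We show that this bias can be controlled so cheaply that the $\epsilon^{-4}$ term of the inner complexity does not involve $\kappa$. The contributions are as follows.

- We give a method that uses $O(\epsilon^{-4}+\kappa^2\epsilon^{-2})$ inner samples and $O(\kappa\epsilon^{-4}+\kappa^2\epsilon^{-2})$ outer samples. In the $\epsilon^{-4}$ terms, this improves SCGDA by factors $\kappa^4$ and $\kappa^3$.
- We extend the guarantee to noise of infinite variance at both levels.
- We prove that both sample counts are optimal jointly in $\kappa$ and $\epsilon$, for every moment order $\alpha\in(1,2]$.
- For objectives that are only concave in $y$, we deduce an $O(\epsilon^{-6})$ bound.

## 2 Related Works

**Minimax optimization problem.** A nonconvex minimax problem can be reduced to a sequence of strongly-convex-strongly-concave ones [Rafique *et al.*, 2018]. These can be solved by restarted descent ascent [Yan *et al.*, 2020]. With this kind of reduction, SAPD+ [Zhang *et al.*, 2022] obtains the leading term $O(\kappa\epsilon^{-4})$. Matching lower bounds appear in [Zhou, 2026; Zhang *et al.*, 2026].

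[Wu *et al.*, 2026] identify the additional term $\kappa^2\epsilon^{-2}$ and give bounds that are tight up to logarithms for all randomized algorithms. Like them and SAPD+, we solve many subproblems coarsely and one accurately. Heavy-tailed minimax problems are studied in [Zhu *et al.*, 2026]. None of these works has an inner expectation to estimate.

**Compositional minimization problem.** [Wang *et al.*, 2017] track $g(x)$ by a moving average, and [Chen *et al.*, 2021] add a correction that can be computed from a sampled Jacobian. We sample the Jacobian at a random point between two iterates, as [Shen *et al.*, 2019] do with Hessians to track a gradient. We reset the estimate periodically, as in SPIDER [Fang *et al.*, 2018]. For heavy tails we use truncation, in the spirit of [Zhang *et al.*, 2020], and a form of the median of means [Nemirovski and Yudin, 1983].

**Compositional minimax problem.** CODA [Deng *et al.*, 2024] has the same $O(\kappa^4\epsilon^{-4})$ rate as SCGDA. Variance reduction gives $\widetilde O(\kappa^3\epsilon^{-3})$ [Liu *et al.*, 2023]. It gives $O(\kappa^{3/2}\epsilon^{-3})$ iterations for a primal-dual gradient criterion [Zhang and Gao, 2025]. These $\epsilon^{-3}$ rates rely on smooth samples, and Theorem 2 shows that they are impossible in the present setting.

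For merely concave problems, [Deng *et al.*, 2024] obtain $O(\epsilon^{-7})$ with smooth samples. [Zhang *et al.*, 2027] obtain $O(\epsilon^{-8})$ with noisy dual gradients, in a model that allows regularizers and needs less smoothness than ours.

## 3 Anchored Stochastic Compositional Gradient Descent Ascent Method

An *inner call* at $x$ draws a fresh $\xi$ and returns $g(x;\xi)$, $\nabla g(x;\xi)$, or both. An *outer call* at $(u,y)$ draws a fresh $\zeta$ and returns $\nabla f(u,y;\zeta)$. All three quantities are unbiased.

Fix the moment order $\alpha\in(1,2]$ and put
$$r=\frac{\alpha}{\alpha-1}\ge 2 .$$
We write the method in units where the problem constants are at most one and $\kappa=1/\mu$, with $\mu$ the modulus of strong concavity. The rescaling is given after the assumptions.

The method uses three estimators, with parameters $\nu\in(0,1]$ and $n\in\mathbb N$. Each use draws fresh samples.

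- $\mathrm{Avg}_{\nu,n}[Z]$ is the mean of $\lceil\nu^{-r}/n\rceil$ independent copies of $Z\,\mathbf 1\{\|Z\|\le\nu^{1-r}\}$.
- $\mathrm{Val}_\nu(x)$ forms three independent means of $\lceil\nu^{-r}\rceil$ values $g(x;\xi)$. It returns either member of the closest pair.
- $\mathrm{Inc}_{\nu,n}(x,x')$ estimates $g(x')-g(x)$. It is zero if $x=x'$. Otherwise, with $\vartheta$ uniform on $[0,1]$ and redrawn for each copy,
$$\mathrm{Inc}_{\nu,n}(x,x')=\|x'-x\|\;\mathrm{Avg}_{\nu,n}\Big[\nabla g\big(x+\vartheta(x'-x);\xi\big)\frac{x'-x}{\|x'-x\|}\Big].$$

Algorithm 1 runs descent ascent on $f(g(x),y)+2\|x-z\|^2$ for a fixed anchor $z$. Algorithm 2 moves the anchor. The inner value is tracked along two separate paths: the iterates of one epoch, and the sequence of anchors. Tracking errors made inside an epoch are therefore discarded when it ends. Below, $\mathcal P$ denotes Euclidean projection.

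---

**Algorithm 1** $\mathrm{Epoch}(z,(x_0,y_0),u_0,\delta)$

Set $K=\lceil2000\kappa\rceil$ and $\nu=\max\{\delta\sqrt\mu,\ \min\{\delta,1/(5K)\}\}$. For $t=0,\dots,K-1$:

1. $(p_t,w_t)=\mathrm{Avg}_{\delta\sqrt\mu,K}[\nabla f(u_t,y_t;\zeta)]$ and $\tilde p_t=p_t/\max\{1,\|p_t\|\}$.
2. $v_t=\mathrm{Avg}_{\nu,K}[\nabla g(x_t;\xi)^T\tilde p_t]$.
3. $x_{t+1}=\mathcal P_{\mathcal X}\big(x_t-\frac{\mu}{20}(v_t+4(x_t-z))\big)$ and $y_{t+1}=\mathcal P_{\mathcal Y}(y_t+\frac1{20}w_t)$.
4. $u_{t+1}=u_t+\mathrm{Inc}_{\nu,K}(x_t,x_{t+1})$.

Return $\frac1K\sum_{t=1}^K(x_t,y_t)$.

---

**Algorithm 2** Anchored SCGDA

**Input:** $z^0\in\mathcal X$, any $y^{\rm in}\in\mathcal Y$, and $\delta\in(0,1/50]$.

**Subroutine** $\mathrm{Refine}(z)$: Start from $(x,y)=(z,y^{\rm in})$ and let $J=\lceil\log_2(\sqrt\kappa/\delta)\rceil$. For $j=1,\dots,J$, put $\delta_j=2^{-j}/50$ and replace $(x,y)$ by $\mathrm{Epoch}(z,(x,y),\mathrm{Val}_{\delta_j\sqrt\mu}(x),\delta_j)$. Return $(x,y)$.

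1. Set $T=\lceil\delta^{-2}\rceil$, $m=\lceil(\delta\sqrt\kappa)^{-\alpha}\rceil$ and $\nu_0=\sqrt\mu/(50m)$.
2. Let $y^0$ be the second component of $\mathrm{Refine}(z^0)$.
3. For $k=0,\dots,T-1$:
   - If $m$ divides $k$, set $u^k=\mathrm{Val}_{\delta\sqrt\mu}(z^k)$. Otherwise set $u^k=u^{k-1}+\mathrm{Inc}_{\nu_0,m}(z^{k-1},z^k)$.
   - Set $(z^{k+1},y^{k+1})=\mathrm{Epoch}(z^k,(z^k,y^k),u^k,\delta)$.
4. Choose $z^{\rm out}$ uniformly from $z^0,\dots,z^{T-1}$. Return $(x^{\rm out},y^{\rm out})=\mathrm{Refine}(z^{\rm out})$.

---

Define $\Phi(x)=\max_{y\in\mathcal Y}f(g(x),y)$, with maximizer $y^*(x)$. The following conditions hold for all $x\in\mathcal X$, all $y\in\mathcal Y$, and all $u$ in the Euclidean space where $g$ takes its values. (As in SCGDA, estimates of $g(x)$ need not lie in the range of $g$.) Matrix norms are spectral.

**Assumption 1.** *(Smoothness) $\nabla f$ is $L$-Lipschitz and $\nabla g$ is $L_g$-Lipschitz.*

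**Assumption 2.** *(Gradient moments) $\mathbb E\|\nabla g(x;\xi)\|^\alpha\le C_g^\alpha$ and $\mathbb E\|\nabla f(u,y;\zeta)\|^\alpha\le C_f^\alpha$.*

**Assumption 3.** *(Value noise) $\mathbb E\|g(x;\xi)-g(x)\|^\alpha\le\sigma_g^\alpha$.*

**Assumption 4.** *(Strong concavity and initial gap) $f(u,\cdot)$ is $\mu$-strongly concave, and $\Phi(z^0)-\inf_{\mathcal X}\Phi\le\Delta$.*

For $\alpha=2$ this is the setting of [Gao *et al.*, 2021], whose two gradient-variance bounds follow from Assumption 2. We do not need their exact initial values of $y^*$, $g$ and $\nabla g$.

Stationarity is measured by
$$\mathcal G(x)=x-\mathcal P_{\mathcal X}(x-\nabla\Phi(x)),$$
which equals $\nabla\Phi(x)$ when $\mathcal X=\mathbb R^d$.

As in their complexity bound, $L,L_g,C_f,C_g,\sigma_g,\Delta$ are treated as constants. If $M\ge1$ bounds all six, replace $g$ by $g/M$ and $f(u,y)$ by $M^{-3}f(Mu,y)$. This changes $\kappa=L/\mu$ and the target accuracy only by constant factors. We therefore consider *normalized* instances, for which the assumptions hold with all six constants equal to one. Constants in $O(\cdot)$ and $\Omega(\cdot)$ then depend only on $\alpha$.

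**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds for every normalized instance and every $\epsilon\in(0,1]$. Algorithm 2 with $\delta=c_0\epsilon$ satisfies*
$$\mathbb E\Big[\big(\|\mathcal G(x^{\rm out})\|+\|y^{\rm out}-y^*(x^{\rm out})\|\big)^2\Big]\le\epsilon^2 . \tag{2}$$
*On every run, its numbers of inner and outer calls are at most*
$$N_g=O\Big(\frac1{\epsilon^{r+2}}+\frac{\kappa^r}{\epsilon^r}\Big),\qquad N_f=O\Big(\frac{\kappa^{r/2}}{\epsilon^{r+2}}+\frac{\kappa^r}{\epsilon^r}\Big). \tag{3}$$
*For $\alpha=2$, these are $O(\epsilon^{-4}+\kappa^2\epsilon^{-2})$ and $O(\kappa\epsilon^{-4}+\kappa^2\epsilon^{-2})$, and only $O(\kappa^2\epsilon^{-2})$ inner calls request a value.*

When $\mathcal X=\mathbb R^d$, (2) implies the guarantee that [Gao *et al.*, 2021] prove for a uniformly chosen iterate.

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for $\kappa\ge40$ and $\epsilon\le\epsilon_0$. Suppose a randomized algorithm makes at most $N_g$ inner calls and $N_f$ outer calls. Suppose it achieves $\mathbb E\|\nabla\Phi(x^{\rm out})\|\le\epsilon$ on every normalized instance with $\mathcal X=\mathbb R^d$, in all dimensions. Then*
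$$N_g=\Omega\Big(\frac1{\epsilon^{r+2}}+\frac{\kappa^r}{\epsilon^r}\Big),\qquad N_f=\Omega\Big(\frac{\kappa^{r/2}}{\epsilon^{r+2}}+\frac{\kappa^r}{\epsilon^r}\Big),$$
*and $\Omega(\kappa^r\epsilon^{-r})$ inner values are needed. Each bound holds even if the function at the other level is known exactly. Each also holds if a call may evaluate its sample at two points chosen in advance.*

**Corollary 1.** *Let $\alpha=2$, let $\mathcal Y$ have diameter $O(1)$, and replace strong concavity by concavity. After normalization, let $\Psi(z)=\min_{x\in\mathcal X}\{\Phi(x)+2\|x-z\|^2\}$ be the Moreau envelope. Then $O(\epsilon^{-6})$ calls suffice to find $z$ with $\mathbb E\|\nabla\Psi(z)\|^2\le\epsilon^2$.*

## 4 Convergence Analysis

Throughout, $C$ is an absolute constant that may change between occurrences. The truncated estimators are bounded, so the iterates stay in a deterministic bounded set. Together with Lemma 1(b), this makes all expectations below finite.

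We first bound the errors of the three estimators.

**Lemma 1.**

*(a) If $\mathbb E\|Z\|^\alpha\le1$ and $A=\mathrm{Avg}_{\nu,n}[Z]$, then*
$$\|\mathbb EA\|\le1,\qquad\|\mathbb EA-\mathbb EZ\|\le\nu,\qquad\mathbb E\|A-\mathbb EA\|^2\le n\nu^2 .$$

*(b) $\mathbb E\|\mathrm{Val}_\nu(x)-g(x)\|^2\le243\nu^2$.*

*(c) Let $u_{t+1}=u_t+\mathrm{Inc}_{\nu,n}(x_t,x_{t+1})$, where the points are chosen adaptively in $\mathcal X$. For $t\le n$,*
$$\mathbb E\|u_t-g(x_t)\|^2\le3\,\mathbb E\|u_0-g(x_0)\|^2+6n\nu^2\sum_{j<t}\mathbb E\|x_{j+1}-x_j\|^2 .$$

*Proof.* (a) Put $\tau=\nu^{1-r}$. Since $(r-1)(\alpha-1)=1$,
$$\mathbb E\big[\|Z\|\mathbf 1\{\|Z\|>\tau\}\big]\le\tau^{1-\alpha}=\nu,\qquad \mathbb E\big[\|Z\|^2\mathbf 1\{\|Z\|\le\tau\}\big]\le\tau^{2-\alpha}=\nu^{2-r}.$$
These give the bias and variance bounds. Also $\|\mathbb EA\|\le\mathbb E\|Z\|\le1$.

(b) Split $Z=g(x;\xi)-g(x)$ at the threshold $\tau$. By the estimates in (a) with $n=1$, the error $e_i$ of each of the three means satisfies $\mathbb Ee_i\le3\nu$. Let $e$ be the median of $e_1,e_2,e_3$. The closest pair is at distance at most $2e$, and one of its members has error at most $e$. So the returned error is at most $3e$. By independence, $\mathbb Ee^2\le\sum_{i<j}\mathbb E e_ie_j\le27\nu^2$.

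(c) The fundamental theorem of calculus gives
$$\mathbb E\big[\nabla g(x+\vartheta(x'-x);\xi)(x'-x)\big]=g(x')-g(x).$$
By (a), increment $j$ has conditional bias at most $\nu\|x_{j+1}-x_j\|$ and conditional variance at most $n\nu^2\|x_{j+1}-x_j\|^2$. Write $u_t-g(x_t)$ as the sum of the initial error, the accumulated biases, and a martingale. The last two terms each have second moment at most $n\nu^2\sum_{j<t}\mathbb E\|x_{j+1}-x_j\|^2$, by Cauchy–Schwarz and by orthogonality respectively. ∎

Next we describe the anchored problem. For $z\in\mathcal X$, put
$$h(x,y)=f(g(x),y),\qquad H_z(x,y)=h(x,y)+2\|x-z\|^2 .$$
Assumption 2 gives $\|\nabla f\|,\|\nabla g\|\le1$. Hence $\nabla_xh$ is 2-Lipschitz in $x$ and 1-Lipschitz in $y$, and $\nabla_yh$ is 1-Lipschitz in each variable. So $H_z(\cdot,y)$ is 2-strongly convex and 6-smooth, and $H_z$ has a unique saddle point $\hat s(z)=(\hat x(z),\hat y(z))$. By Danskin's theorem, $\nabla\Phi(x)=\nabla_xh(x,y^*(x))$.

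For $s=(x,y)$ we use the mutually dual norms
$$\|s\|_\mu^2=\|x\|^2+\mu\|y\|^2,\qquad\|s\|_*^2=\|x\|^2+\kappa\|y\|^2 .$$
Define the operator $V_z=(\nabla_xH_z,-\nabla_yH_z)$ and the duality gap
$$\Gamma_z(s)=\max_{b\in\mathcal Y}H_z(x,b)-\min_{a\in\mathcal X}H_z(a,y).$$
Let $c(s)=(a,b)$ be the pair attaining this gap. In particular, $b=y^*(x)$.

**Lemma 2.** *For $z,z'\in\mathcal X$ and $s=(x,y)\in\mathcal X\times\mathcal Y$:*

*(a) $\|s-\hat s(z)\|_\mu^2\le2\Gamma_z(s)$ and $\|s-c(s)\|_\mu^2\le2\Gamma_z(s)$.*

*(b) $\|\hat s(z)-\hat s(z')\|_\mu\le2\|z-z'\|$.*

*(c) $\|z-\hat x(z)\|\le1/2$ and $\|(z,y)-\hat s(z)\|_\mu^2\le5\kappa$.*

*(d) $\|\mathcal G(x)\|+\|y-y^*(x)\|\le4\|z-\hat x(z)\|+10\sqrt{\kappa\Gamma_z(s)}$.*

*Proof.* (a) Strong convexity and concavity give
$$\Gamma_z(s)\ge H_z(x,\hat y)-H_z(\hat x,y)\ge\|x-\hat x\|^2+\tfrac\mu2\|y-\hat y\|^2 .$$
Adding and subtracting $H_z(x,y)$ in the definition of the gap similarly gives $\Gamma_z(s)\ge\|x-a\|^2+\frac\mu2\|y-b\|^2$.

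(b) Write $\hat s(z)-\hat s(z')=(d_x,d_y)$. Strong monotonicity of $V_z$ and the two optimality conditions give
$$2\|d_x\|^2+\mu\|d_y\|^2\le4\langle z-z',d_x\rangle\le\|d_x\|^2+4\|z-z'\|^2 .$$

(c) From $H_z(\hat x,\hat y)\le H_z(z,\hat y)$ we get $2\|\hat x-z\|^2\le\|\hat x-z\|$. Strong concavity and $\|\nabla_yf\|\le1$ bound the diameter of $\mathcal Y$ by $2\kappa$. The squared distance in the claim is thus at most $1/4+4\kappa$.

(d) We have $\hat x=\mathcal P_{\mathcal X}(\hat x-\nabla\Phi(\hat x)-4(\hat x-z))$, so $\|\mathcal G(\hat x)\|\le4\|z-\hat x\|$. Moreover,
$$\|\mathcal G(x)-\mathcal G(\hat x)\|\le2\|x-\hat x\|+\|\nabla\Phi(x)-\nabla\Phi(\hat x)\|\le4\|x-\hat x\|+\|y^*(x)-\hat y\| .$$
By (a), each of $\|x-\hat x\|$, $\|y-\hat y\|$ and $\|y-y^*(x)\|$ is at most $\sqrt{2\kappa\Gamma_z(s)}$. The claim follows since $7\sqrt2<10$. ∎

**Lemma 3.** *For any $s=(x,y)$, $s'=(x',y')$ and $c=(a,b)$ in $\mathcal X\times\mathcal Y$,*
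$$H_z(x',b)-H_z(a,y')\le\langle V_z(s),s'-c\rangle+5\kappa\|s'-s\|_\mu^2-\tfrac14\|s-c\|_\mu^2 .$$

*Proof.* Put $A=\|x'-x\|$ and $B=\|y'-y\|$. Expanding around $(x,y')$ and $(x',y)$ gives
$$H_z(x',y')-H_z(a,y')\le\langle\nabla_xH_z(x,y'),x'-a\rangle+3A^2-\|x-a\|^2,$$
$$H_z(x',b)-H_z(x',y')\le\langle\nabla_yH_z(x',y),b-y'\rangle+\tfrac12B^2-\tfrac\mu2\|y-b\|^2 .$$
Evaluating both gradients at $(x,y)$ instead costs at most
$$B(\|x-a\|+A)+A(\|y-b\|+B)\le\tfrac12\|x-a\|^2+\tfrac\mu4\|y-b\|^2+(\kappa+1)A^2+\tfrac32B^2 .$$
Add the inequalities and use $(\kappa+4)A^2+2B^2\le5\kappa\|s'-s\|_\mu^2$. ∎

The next lemma is the main step. It pays for the tracking error with the negative step-length term of the descent ascent inequality. This allows an epoch to use fewer inner calls than outer calls.

**Lemma 4.** *Let $\delta\le1/50$. Let the inputs $z$, $s_0=(x_0,y_0)$ and $u_0$ be possibly random, with $\mathbb E\|x_0-z\|^2\le1$. The output $\bar s=(\bar x,\bar y)$ of Algorithm 1 satisfies $\mathbb E\|\bar x-z\|^2\le1$ and*
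$$\mathbb E\Gamma_z(\bar s)\le\tfrac1{50}\mathbb E\|s_0-\hat s(z)\|_\mu^2+72\kappa\,\mathbb E\|u_0-g(x_0)\|^2+C\delta^2 . \tag{4}$$
*It makes $O((\sqrt\kappa/\delta)^r)$ outer calls and $O(\min\{(\sqrt\kappa/\delta)^r,\ \delta^{-r}+\kappa^r\})$ inner calls. It requests no inner values.*

*Proof.* There are at most $(\sqrt\kappa/\delta)^r+K$ outer calls and $2(\nu^{-r}+K)$ inner calls. The stated counts follow from the definition of $\nu$ and from $r\ge2$.

Write $s_t=(x_t,y_t)$, $\hat s=\hat s(z)$, $\Gamma=\Gamma_z(\bar s)$, and
$$e_t=\|u_t-g(x_t)\|,\qquad S=\frac1K\sum_{t<K}\mathbb E\|x_{t+1}-x_t\|^2 .$$

*Step 1: step lengths.* We have $\nu\le\delta$, and either $\nu\le1/(5K)$ or $\nu=\delta\sqrt\mu$. Since $K\mu\le2001$, both cases give $K\nu^2\le1$. Hence $\mathbb E\|v_t\|^2\le2$ by Lemma 1(a). As $z\in\mathcal X$,
$$\|x_{t+1}-z\|\le(1-\tfrac\mu5)\|x_t-z\|+\tfrac\mu{20}\|v_t\| .$$
Minkowski's inequality and induction give $\mathbb E\|x_t-z\|^2\le1$ for all $t$. The same bound holds for $\bar x$ by convexity. It also follows that
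$$S\le(\mu/20)^2(\sqrt2+4)^2\le\mu^2 . \tag{5}$$

*Step 2: the gap.* Define the error
$$\mathcal E_t=\big(v_t-\nabla_xh(s_t),\ \nabla_yh(s_t)-w_t\big).$$
Let $\mathbb E_t$ condition on everything before iteration $t$. Put $\beta_t=\mathbb E_t\mathcal E_t$ and $\eta_t=\mathcal E_t-\beta_t$.

The point $s_{t+1}$ minimizes $\langle V_z(s_t)+\mathcal E_t,s\rangle+10\kappa\|s-s_t\|_\mu^2$ over $\mathcal X\times\mathcal Y$. So, for every feasible $c=(a,b)$,
$$\langle V_z(s_t)+\mathcal E_t,s_{t+1}-c\rangle\le10\kappa\big(\|s_t-c\|_\mu^2-\|s_{t+1}-c\|_\mu^2-\|s_{t+1}-s_t\|_\mu^2\big).$$
Young's inequality gives
$$-\langle\mathcal E_t,s_{t+1}-c\rangle\le\kappa\|s_{t+1}-s_t\|_\mu^2+\tfrac\mu4\|\mathcal E_t\|_*^2+\tfrac14\|s_t-c\|_\mu^2+\|\beta_t\|_*^2-\langle\eta_t,s_t-c\rangle .$$
Combine these with Lemma 3, average over $t$, and use convexity and concavity of $H_z$. The result holds pathwise for every $c$, so we may take $c=c(\bar s)$:
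$$\Gamma+\frac{4\kappa}K\sum_{t<K}\|s_{t+1}-s_t\|_\mu^2\le\frac{\|s_0-c\|_\mu^2}{200}+\frac1K\sum_{t<K}\Big(\tfrac\mu4\|\mathcal E_t\|_*^2+\|\beta_t\|_*^2-\langle\eta_t,s_t-\hat s\rangle\Big)+\langle\bar\eta,c-\hat s\rangle ,$$
where $\bar\eta=\frac1K\sum_{t<K}\eta_t$.

Lemma 2(a) gives $\|c-\hat s\|_\mu^2\le8\Gamma$. Therefore
$$\|s_0-c\|_\mu^2\le2\|s_0-\hat s\|_\mu^2+16\Gamma,\qquad\langle\bar\eta,c-\hat s\rangle\le\tfrac14\Gamma+8\|\bar\eta\|_*^2 .$$
The $\eta_t$ are martingale differences, and $\hat s$ is determined by the inputs. Thus $\mathbb E\langle\eta_t,s_t-\hat s\rangle=0$ and $\mathbb E\|\bar\eta\|_*^2\le K^{-2}\sum_t\mathbb E\|\mathcal E_t\|_*^2$. Since $8/K\le3\mu/4$, we obtain
$$\tfrac12\mathbb E\Gamma+4\kappa S\le\tfrac1{100}\mathbb E\|s_0-\hat s\|_\mu^2+\frac1K\sum_{t<K}\mathbb E\big[\mu\|\mathcal E_t\|_*^2+\|\beta_t\|_*^2\big]. \tag{6}$$

*Step 3: the errors.* Regard $(p_t,w_t)$ as an estimate of $\nabla f(g(x_t),y_t)$. By Lemma 1(a) and smoothness, its conditional bias is at most $e_t+\delta\sqrt\mu$, and its conditional variance is at most $K\mu\delta^2$. Its conditional mean-square error is therefore at most $2e_t^2+C\delta^2$.

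Passing from $p_t$ to $\tilde p_t$ cannot increase the error, because $\|\nabla_uf\|\le1$. Given $\tilde p_t$, the vector $v_t$ estimates $\nabla g(x_t)^T\tilde p_t$ with bias at most $\delta$ and variance at most $K\delta^2$. Using $\|\nabla g\|\le1$, we get
$$\|\beta_t\|_*^2\le(4e_t^2+C\delta^2)+\kappa(2e_t^2+2\mu\delta^2),$$
$$\mu\,\mathbb E_t\|\mathcal E_t\|_*^2\le\mu(4e_t^2+CK\delta^2)+(2e_t^2+C\delta^2).$$
The sum of the right-hand sides is at most $12\kappa e_t^2+C\delta^2$.

Lemma 1(c) gives $\mathbb Ee_t^2\le3\mathbb Ee_0^2+6K^2\nu^2S$. Substituting into (6),
$$\tfrac12\mathbb E\Gamma+4\kappa S\le\tfrac1{100}\mathbb E\|s_0-\hat s\|_\mu^2+36\kappa\,\mathbb Ee_0^2+C\delta^2+72\kappa K^2\nu^2S .$$
If $\nu\le1/(5K)$, the last term is at most $4\kappa S$ and is absorbed by the left side. Otherwise $\nu=\delta\sqrt\mu$, and (5) bounds it by $72(K\mu)^2\delta^2\le C\delta^2$. Both cases give (4). ∎

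**Lemma 5.** *For every $z\in\mathcal X$, we have $\mathbb E\Gamma_z(\mathrm{Refine}(z))\le C\mu\delta^2$. The subroutine makes $O((\kappa/\delta)^r)$ calls of each kind.*

*Proof.* The hypothesis of Lemma 4 holds in the first epoch, and the lemma preserves it. Let $\gamma_j$ be the expected gap after epoch $j\ge1$, and set $\gamma_0=5\kappa/2$. Lemmas 1(b), 2(a), 2(c) and 4 give
$$\gamma_j\le\gamma_{j-1}/25+C4^{-j}.$$
Since $4^J\ge\kappa/\delta^2\ge\kappa$,
$$\gamma_J\le3\kappa\,25^{-J}+C4^{-J}\le C4^{-J}\le C\mu\delta^2 .$$
Stage $j$ costs $O((2^j\sqrt\kappa)^r)$ calls. These costs form a geometric series, and $2^J\le2\sqrt\kappa/\delta$. ∎

We now combine the lemmas.

*Proof of Theorem 1.* Put
$$G_k=\mathbb E\Gamma_{z^k}(z^{k+1},y^{k+1}),\qquad R_k=\mathbb E\|z^{k+1}-z^k\|^2,$$
and let $G$ and $R$ be their sums over $0\le k<T$.

*Descent.* Since $\min_aH_{z^k}(a,y^{k+1})\le h(z^k,y^{k+1})\le\Phi(z^k)$,
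$$\Gamma_{z^k}(z^{k+1},y^{k+1})\ge\Phi(z^{k+1})+2\|z^{k+1}-z^k\|^2-\Phi(z^k).$$
Summing gives
$$2R\le1+G. \tag{7}$$

*Starting points.* Let $D_k=\mathbb E\|(z^k,y^k)-\hat s(z^k)\|_\mu^2$. Lemmas 2(a), 2(c) and 5 give $D_0\le C$. For $k\ge1$, Lemmas 2(a) and 2(b) give $D_k\le4G_{k-1}+8R_{k-1}$.

*Tracking at the anchors.* Apply Lemmas 1(b) and 1(c) on each block of $m$ indices. Each $R_j$ contributes to at most $m$ errors, so
$$\kappa\sum_{k<T}\mathbb E\|u^k-g(z^k)\|^2\le729\,T\delta^2+6\kappa m^2\nu_0^2R\le C+\tfrac6{2500}R .$$

*Accuracy.* Summing (4) over $k$ now yields
$$G\le0.08\,G+0.16\,R+0.18\,R+C .$$
Thus $G\le R+C$, and (7) gives $R+G\le C$. By Lemma 2(a), $\mathbb E\|z^k-\hat x(z^k)\|^2\le2R_k+4G_k$. Hence
$$\mathbb E\|z^{\rm out}-\hat x(z^{\rm out})\|^2\le C/T\le C\delta^2 . \tag{8}$$
By (8) and Lemmas 2(d) and 5, the left side of (2) is at most $C\delta^2$. This proves (2) for a small enough $c_0$.

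*Sample counts.* The two uses of Refine cost $O((\kappa/\delta)^r)$ calls of each kind. By Lemma 4, the $T$ main epochs cost $O(\kappa^{r/2}\delta^{-r-2})$ outer calls and $O(\delta^{-r-2}+\kappa^r\delta^{-2})$ inner calls. Since $r\ge2$, these are within (3).

Because $\alpha(r-1)=r$, the increments between anchors use
$$O(T\kappa^{r/2}m^{r-1})=O\big(\delta^{-2}(\kappa^{r/2}+\delta^{-r})\big)$$
Jacobians, which is also within (3).

Finally, $m\le T$, so there are at most $2T/m$ resets. Because $\alpha+r=\alpha r$, they use
$$O\Big(\frac Tm\Big(\frac{\sqrt\kappa}\delta\Big)^r\Big)=O\Big(\delta^{-r}(\delta^{-2})^{1-\alpha/2}(\kappa^r)^{\alpha/2}\Big)$$
values. By the weighted arithmetic-geometric mean inequality, this is $O(\delta^{-r}(\delta^{-2}+\kappa^r))$. For $\alpha=2$ it is $O(\kappa^2\delta^{-2})$. Values are requested only at resets and in Refine, which proves the last assertion. ∎

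*Proof of Corollary 1.* Let $D$ be the diameter of $\mathcal Y$. Replace $f$ by $f-\frac\mu2\|y-y^{\rm in}\|^2$, where $\mu=c_1\epsilon^2$ and $c_1$ is small in terms of $D$. Choose the normalization so that the original $L,C_f,\Delta$ are at most $1/2$. The new instance is then normalized, and its primal function satisfies $0\le\Phi-\Phi_\mu\le\mu D^2/2$.

Both $\Phi+2\|\cdot-z\|^2$ and $\Phi_\mu+2\|\cdot-z\|^2$ are 2-strongly convex. Their minimizers $x^\circ(z)$ and $\hat x(z)$ therefore satisfy $2\|x^\circ(z)-\hat x(z)\|^2\le\mu D^2/2$. Since $\nabla\Psi(z)=4(z-x^\circ(z))$, (8) gives
$$\mathbb E\|\nabla\Psi(z^{\rm out})\|^2\le C(\delta^2+\mu D^2).$$
Take $\delta$ to be a small multiple of $\epsilon$, and apply (3) with $r=2$ and $\kappa=O(\epsilon^{-2})$. ∎

## 5 Lower Bounds

This section proves Theorem 2. It suffices to prove each of the four terms separately. The chain function is due to [Carmon *et al.*, 2020]. Its Bernoulli masking and random rotation follow [Arjevani *et al.*, 2023], with the heavy-tail scaling of [Zhang *et al.*, 2020]. Placing the chain in the dual variable is the idea of [Zhang *et al.*, 2026], and a two-point argument for $\kappa^2\epsilon^{-2}$ appears in [Wu *et al.*, 2026]. We adapt these constructions to separate the two levels and to satisfy Assumption 2 globally.

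All instances start at $z^0=0$. All samples are Bernoulli variables with mean $q$, so
$$\|\xi/q\|_{L^\alpha}=q^{-1/r},\qquad\|\xi/q-1\|_{L^\alpha}\le2q^{-1/r}. \tag{9}$$
Put $\omega(x)=\sqrt{1+\|x\|^2}$ and $\rho(x)=\nabla\omega(x)=x/\omega(x)$. Then $\|\rho\|\le1$. The matrix $\nabla\rho=(I-\rho\rho^T)/\omega$ has norm at most one and is 3-Lipschitz.

### The terms $\kappa^r\epsilon^{-r}$

Work in one dimension with $\mathcal Y=[-1,1]$, and let
$$f_0(u,y)=\tfrac14\big(y\rho(u)+\omega(u)\big)-\tfrac\mu2y^2 .$$
Its gradient has norm at most $3/4$ and is 1-Lipschitz. The maximizer $y^*(u)$ is the projection of $\kappa\rho(u)/4$ onto $\mathcal Y$.

The function $\Phi_0=\max_yf_0(\cdot,y)$ has derivative $\frac14(y^*\rho'+\rho)$, and both summands have the sign of $u$. For $|u|\le1$ we have $|\rho(u)|\ge|u|/\sqrt2$ and $\rho'(u)\ge2^{-3/2}$. For $|u|\ge1$ we have $|\rho(u)|\ge1/\sqrt2$. Hence
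$$|\Phi_0'(u)|\ge\min\{1,\kappa|u|\}/64 . \tag{10}$$

Assume $\epsilon\le1/512$. Put $\theta_0=512\epsilon/\kappa$ and $q=(4\theta_0)^r$, and choose $\theta\in\{\pm\theta_0\}$ uniformly. We use two instances:

- **Inner noise:** $g(x;\xi)=x-\theta\xi/q$ and $f=f_0$.
- **Outer noise:** $g(x)=x$ and $f(u,y;\zeta)=f_0(u,y)+\frac\zeta q\big(f_0(u-\theta,y)-f_0(u,y)\big)$.

Both have $\Phi(x)=\Phi_0(x-\theta)$ and initial gap at most $\theta_0$. By (9), both are normalized.

Suppose the noisy level is called at most $1/(2q)$ times. With probability at least $1/2$, all samples are zero, and then the output is independent of $\theta$. For any output, at least one sign has $|x^{\rm out}-\theta|\ge\theta_0$. For that sign, (10) gives $|\Phi'(x^{\rm out})|\ge8\epsilon$. Thus $\mathbb E|\Phi'(x^{\rm out})|\ge2\epsilon$, and the algorithm fails for some fixed $\theta$.

So $1/(2q)=\Omega(\kappa^r\epsilon^{-r})$ calls are needed at each level. In the first instance the Jacobian is constant, so only calls that request a value count.

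### The terms $\epsilon^{-r-2}$ and $\kappa^{r/2}\epsilon^{-r-2}$

**The chain.** Let $\psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, and $\psi(t)=0$ otherwise. Let $\varphi(t)=\sqrt e\int_{-\infty}^te^{-\tau^2/2}d\tau$. For $v\in\mathbb R^n$, with $v_0=1$, define
$$F(v)=\sum_{i=1}^nF_i(v),\qquad F_i(v)=\psi(-v_{i-1})\varphi(-v_i)-\psi(v_{i-1})\varphi(v_i).$$
We use three published facts [Carmon *et al.*, 2020; Arjevani *et al.*, 2023, Lemma 2]:

- $\nabla F$ is 152-Lipschitz.
- $\|\nabla F\|_\infty\le23$.
- If $|v_n|<1$, then some $j$ has $|v_j|\le1$ and $|\partial_jF(v)|\ge1$.

**Masking.** Let $\chi(t)$ equal $1$ for $|t|\le1/4$, equal $0$ for $|t|\ge1/2$, and equal $\cos^2(2\pi(|t|-1/4))$ in between. Define
$$\Theta_i(v)=\prod_{j\ge i}\chi(v_j),\qquad Q=\sum_iF_i\Theta_i,\qquad F(v;\xi)=F(v)+(\xi/q-1)Q(v).$$
Since $\chi'^2=16\pi^2\chi(1-\chi)$,
$$\|\nabla\Theta_i\|^2\le16\pi^2\sum_{j\ge i}(1-\chi(v_j))\prod_{l\ge i,\,l\ne j}\chi(v_l)\le16\pi^2 .$$
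The last sum is at most one because it is the probability of exactly one failure in independent trials.

The term $F_i\Theta_i$ and its gradient vanish unless $|v_{i-1}|>1/2$ and $\max_{j\ge i}|v_j|<1/2$. This holds for at most one $i$. Each $F_i$ and $\nabla F_i$ is bounded by an absolute constant, so $|Q|,\|\nabla Q\|\le C$.

For $k<n$, consider the open set where $|v_j|<1/4$ for all $j>k$. On this set,
$$F(v;\xi)=\sum_{i\le k}F_i(v)\Big(1+\big(\tfrac\xi q-1\big)\prod_{j=i}^k\chi(v_j)\Big)+\frac\xi qF_{k+1}(v). \tag{11}$$
The right side depends only on the first $k+\xi$ coordinates.

**Scaling.** Let $a\le10^{-4}$ be a sufficiently small absolute constant. Put $\lambda=18\epsilon/a$ and $n=\lfloor(1000\lambda)^{-2}\rfloor$. Choose $\epsilon_0$ so that $\lambda\le10^{-3}$. For $U\in\mathbb R^{d\times n}$ with orthonormal columns $U_1,\dots,U_n$, define
$$W(w;\xi)=a\lambda^2F(U^Tw/\lambda;\xi).$$
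Its mean $W$ is $152a$-smooth, and $\|\nabla W\|\le0.023a$. By (9), the noise in its value and in its gradient has $L^\alpha$ norm at most $Ca\lambda q^{-1/r}$.

**Lemma 6.** *If $|\langle U_n,\rho(x)\rangle|<\lambda/4$ and $\|U^T(w-\rho(x))\|_\infty\le\lambda/4$, then*
$$\big\|\nabla\rho(x)\nabla W(w)+\tfrac a{10}\rho(x)\big\|\ge a\lambda/3=6\epsilon .$$

*Proof.* If $\|x\|\ge1$, the norm is at least $a/(10\sqrt2)-0.023a\ge a\lambda/3$.

Now let $\|x\|<1$. Since $|\langle U_n,w\rangle|<\lambda$, some $j$ has $|\langle U_j,w\rangle|\le\lambda$ and $|\langle U_j,\nabla W(w)\rangle|\ge a\lambda$. Then $|\langle U_j,\rho(x)\rangle|\le2\lambda$. The component of the vector along $U_j$ has magnitude at least
$$a\lambda/\sqrt2-2\lambda(0.023a+0.1a)\ge a\lambda/3 . \qquad∎$$

**Inner instance.** Take $q=\lambda^r$, $\mathcal Y=[-\frac12,\frac12]$, and
$$g(x;\xi)=W(\rho(x);\xi)+\tfrac a{10}\omega(x),\qquad f(u,y)=\tfrac12u-\tfrac\mu2y^2 .$$
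The constants $L_g,C_g,\sigma_g,\Delta$ are at most $Ca$, so the instance is normalized for small $a$. Here $\Phi=g/2$. Thus $2\nabla\Phi(x)$ is the vector in Lemma 6 with $w=\rho(x)$.

**Outer instance.** Take $\gamma=\sqrt{40\mu}\le1$, $q=(\gamma\lambda)^r$, $\mathcal Y=\{y\in\mathbb R^d:\|\gamma y\|\le2\}$, and
$$g(x)=x,\qquad f(u,y;\zeta)=W(\gamma y;\zeta)-\tfrac1{40}\|\gamma y-\rho(u)\|^2+\tfrac a{10}\omega(u).$$
The gradient of the middle term has norm at most $3\sqrt2/20$ and is $11/20$-Lipschitz. The other terms add at most $Ca$ to $L$ and to $C_f$. The modulus of strong concavity is at least $\gamma^2(1/20-152a)\ge\mu$.

We have $\Phi(0)\le W(0)+0.046a+a/10$. Choosing $\gamma y=\rho(x)$ shows that $\Phi(x)\ge W(0)-0.023a+a/10$. So the initial gap is at most one, and the instance is normalized.

The unconstrained maximizer in the variable $w=\gamma y$ solves $w=\rho(x)+20\nabla W(w)$. It has norm less than 2, so it is feasible. It also satisfies $\|U^T(w-\rho(x))\|_\infty\le460a\lambda\le\lambda/4$. By Danskin's theorem, $\nabla\Phi(x)$ is the vector in Lemma 6 with this $w$.

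In both instances, therefore,
$$|\langle U_n,\rho(x)\rangle|<\lambda/4\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge3\epsilon . \tag{12}$$

**Hiding the last column.** Draw $U$ uniformly. In each instance, the noiseless function does not depend on $U$. A call to the noisy function is answered from the value and gradient of $W(\cdot;\xi)$ at no more than two points, each of norm at most 2.

Suppose the algorithm makes $N\le n/(4q)$ noisy calls, padding with dummy calls if necessary. Treat $\rho(x^{\rm out})$ as the point of call $N+1$. Let $k_t$ be the number of ones among the first $t$ samples.

Define an auxiliary run that answers call $t$ using the right side of (11) with $k=k_{t-1}$. If $k_{t-1}\ge n$, it uses the true function. Condition on the samples and on the algorithm's randomness.

In the auxiliary run, each point $w$ of call $t$ depends only on the first $k_{t-1}$ columns of $U$. Given those columns, each later column is uniform on the unit sphere of their orthogonal complement. Hence
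$$\mathbb E\langle U_j,w\rangle^2\le\frac4{d-n}\qquad\text{for }k_{t-1}<j\le n .$$
There are at most $2(N+1)n$ such inner products. For large $d$, Chebyshev's inequality and a union bound show that all have magnitude below $\lambda/4$ with probability at least $3/4$. On this event, (11) and induction on $t$ show that the auxiliary and true runs coincide.

Markov's inequality gives $\Pr(k_N\ge n)\le Nq/n\le1/4$. So the true output satisfies the hypothesis of (12) with probability at least $1/2$. For some fixed $U$, it follows that $\mathbb E\|\nabla\Phi(x^{\rm out})\|\ge3\epsilon/2$.

More than $n/(4q)$ calls are therefore necessary. This is $\Omega(\epsilon^{-r-2})$ for the inner instance and $\Omega(\kappa^{r/2}\epsilon^{-r-2})$ for the outer instance. Theorem 2 follows. ∎

## 6 Conclusions

We determined the inner and outer sample complexities of nonconvex-strongly-concave compositional minimax optimization, for every moment order $\alpha\in(1,2]$. With finite variance, the $O(\kappa^4\epsilon^{-4})$ bound of SCGDA becomes $\Theta(\epsilon^{-4}+\kappa^2\epsilon^{-2})$ for the inner level and $\Theta(\kappa\epsilon^{-4}+\kappa^2\epsilon^{-2})$ for the outer level.

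Optimality here refers to $\kappa$ and $\epsilon$, with the other constants fixed and the dimension unrestricted. The lower bound $\Omega(\kappa^{r/2}\epsilon^{-r-2})$ uses $g(x)=x$, so it relies on measuring Jacobians in the spectral norm. The upper bounds and the other three lower bounds also hold for the Frobenius norm. We leave open whether that one term can be improved under a Frobenius bound.
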